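# A SHORT PROOF OF THE CONFIDENCE BOUNDS FOR VALUE-AT-RISK AND CONDITIONAL VALUE-AT-RISK SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prescribing the Conditional Value-at-Risk (CVaR) of a random loss determines a threshold, the Value-at-Risk (VaR), and a probability level. Hepworth, Atkinson, and Szechtman gave confidence bounds for the empirical versions of both quantities and used them to select the best arm of a multi-armed bandit. We derive both bounds from a single comparison of conditional means and Hoeffding's inequality at two fixed points. The proof needs no lemma separating the VaR from the CVaR, avoids an inequality that is reversed in the original argument, and yields narrower confidence intervals under the same assumptions.

## 1 INTRODUCTION

In the best-arm problem for a multi-armed bandit, an agent samples from finitely many unknown distributions until it can name the best one with a prescribed confidence. The successive elimination method of (Even-Dar, Mannor, and Mansour 2006) reduces this task to finding confidence intervals that hold for all arms and all sample sizes at once.

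We consider the setting of (Hepworth, Atkinson, and Szechtman 2017), referred to below as HAS. A constant $C$ is given, and an arm with loss $X$ is ranked either by the root $k$ of

$$E[X\mid X>k]=C \tag{1}$$

or by the level $\alpha=P(X\le k)$. The quantity $1-\alpha$ is the buffered probability of exceedance; see (Mafusalov and Uryasev 2018). Theorem 1 of HAS provides the intervals for $k$, and their Theorem 2 provides those for $\alpha$.

The proofs in HAS are the only ones we know of; we have not seen the thesis (Hepworth 2017) from which that paper arose. Their proof of Theorem 1 uses a different argument for each tail, together with a separate computation (Lemma 5.1) that bounds $C-k$ from below. The upper tail passes through their inequality (9),

$$E[(C-X)I(k<X\le k+\varepsilon)]>(C-k)P(k<X\le k+\varepsilon),$$

which points the wrong way, because $C-X<C-k$ when $X>k$. Their proof of Theorem 2 then counts the observations between the true and empirical roots. It involves two tuning parameters and the jump of the empirical equation at its root, and only one tail is written out.

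Our simplification is to replace the gap $C-k$ by the *mean gap*

$$m=E[C-X\mid k<X\le C].$$

The root equation bounds $m$ from below in one line. Unlike $C-k$, the mean gap gives a valid slope on both sides of the root, and it does so on the probability scale. One deterministic interval then controls both tails of both estimators.

The general tools are not new. Locating a monotone empirical root by its signs at two fixed points is the classical treatment of sample quantiles (Serfling 1980, Theorem 2.3.2). HAS use it for their upper tail, and (Ferger 2023) develops it for convex M-estimators. Choosing the points as level crossings of the population equation, as we do, follows the treatment of stationary points in (Areces and Duchi 2025). These general results leave the growth of the population equation to be verified, which is the troublesome step here. Our comparison of means supplies it, and is an instance of the familiar convexity of integrated quantile functions (Ogryczak and Ruszczyński 2002). The function $g$ below and the final union bound are taken from HAS.

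Section 2 states the result for the VaR, and Section 3 the result for the CVaR level. Section 4 concludes, and the proofs are in the appendices.

## 2 BOUNDING THE VALUE-AT-RISK ERROR

Each arm $s=1,\dots,S$ produces independent copies $X_{s,1},X_{s,2},\dots$ of a loss $X_s$. We keep the assumptions of HAS. For every arm:

- **A1.** $C-E[X_s]\ge\gamma>0$.
- **A2.** $X_s$ takes values in $(a,b)$, where $-\infty<a<C<b<\infty$.
- **A3.** $X_s$ has a density that is at least $\zeta>0$ on $(a,b)$.

Put $L=b-a$ and $h=b-C$, so that $\zeta h<\zeta L\le1$. The constant specified in Lemma 5.1 of HAS is

$$\psi=\frac{\zeta h^2}{4-2\zeta h}. \tag{2}$$

We use (2) only as a definition.

We omit the index $s$ when discussing a single arm. Define

$$g(t)=E[(X-C)I(X>t)],\qquad g_n(t)=\frac1n\sum_{i=1}^n(X_i-C)I(X_i>t).$$

The function $g$ is continuous, strictly increasing on $[a,C]$, negative for $t\le a$, and positive on $[C,b)$. Hence (1) has a unique solution $k$, namely the zero of $g$ in $(a,C)$. Its estimator, as in equation (3) of HAS, is

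$$k_n=\inf\{t\ge a:g_n(t)\ge0\}.$$

On $[a,C]$ the function $g_n$ is nondecreasing and right-continuous, and $g_n(C)\ge0$. Therefore $k_n\in[a,C]$, and

$$k_n\le t\iff g_n(t)\ge0,\qquad t\in[a,C]. \tag{3}$$

### 2.1 Algorithm

Fix $0<\delta<1$. The elimination thresholds of HAS are

$$\varepsilon_n=\left(\frac1{2n}\log\frac{\pi^2n^2S}{3\delta}\right)^{1/2}\frac{L}{\zeta\psi}. \tag{4}$$

The first assertion below is their Theorem 1.

**Theorem 1** If A1–A3 hold, then

$$P\left(|k_{s,n}-k_s|\le\varepsilon_n\text{ for all }n\ge1\text{ and all }s\right)\ge1-\delta.$$

The same is true with $\varepsilon_n/2$ in place of $\varepsilon_n$.

In round $n$, successive elimination samples each surviving arm once. It then discards the arms whose estimates trail the largest one by more than $2\varepsilon_n$. Suppose that a unique arm $s^*$ has the largest root. On the event in Theorem 1, every difference of roots is estimated to within $2\varepsilon_n$. So $s^*$ is never discarded, and any other arm $s$ is gone once $4\varepsilon_n<k_{s^*}-k_s$.

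## 3 BOUNDING THE CVAR LEVEL ERROR

Let $F$ and $F_n$ be the true and empirical distribution functions of an arm. Its CVaR level is $\alpha=F(k)$, and the estimator is $\alpha_n=F_n(k_n)$. For this problem the thresholds of HAS are

$$\varepsilon_n'=\left(\frac2n\log\frac{\pi^2n^2S}{\delta}\right)^{1/2}\max\left\{\frac{L}{\psi^2\zeta},\ \frac{2L+h/n}{\psi},\ 1\right\}. \tag{5}$$

The first assertion below is their Theorem 2.

**Theorem 2** If A1–A3 hold, then

$$P\left(|\alpha_{s,n}-\alpha_s|\le\varepsilon_n'\text{ for all }n\ge1\text{ and all }s\right)\ge1-\delta.$$

The same is true with $\varepsilon_n'$ replaced by the smaller threshold

$$\left(\frac1{2n}\log\frac{\pi^2n^2S}{\delta}\right)^{1/2}\frac L\psi. \tag{6}$$

As in Section 2.1, if a unique arm has the largest level, elimination based on $\alpha_{s,n}$ selects it with probability at least $1-\delta$.

The agent may know a better lower bound on the gaps $C-k_s$ than (2), and the notation of HAS can also be read as allowing any such bound in the role of $\psi$. The following supplement covers that reading. It is not used in proving Theorems 1 and 2.

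**Proposition 3** The first assertions of Theorems 1 and 2 remain true if $\psi$ in (4) and (5) is replaced by any $\psi'$ with $0<\psi'\le\min_s(C-k_s)$.

## 4 CONCLUDING REMARKS

Both confidence bounds follow from one inequality: on $[a,C]$, the residual $|g(t)|$ is at least the mean gap times the probability between $t$ and the root. This also sharpens the algorithms. The VaR thresholds can be halved, and the level thresholds (6) are at most $\psi\zeta/2$ times the original ones.

## 5 APPENDICES

Appendices A and B use one outside result (Hoeffding 1963, Theorem 2). If $\bar Y$ is the average of $n$ i.i.d. variables with values in an interval of length $\ell$, and $r>0$, then each of the events $\bar Y-E\bar Y\ge\ell r$ and $\bar Y-E\bar Y\le-\ell r$ has probability at most $e^{-2nr^2}$. For fixed $t$, this applies to $g_n(t)$ with $\ell=L$ and to $F_n(t)$ with $\ell=1$.

### A. Proof of Theorem 1

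Let $m=E[C-X\mid k<X\le C]$. Since $g(k)=0$, we have $E[(C-X)I(k<X\le C)]=g(C)$. Thus, by A3,

$$m=\frac{g(C)}{P(k<X\le C)}\ge\frac{\zeta h^2/2}{1-\zeta h}\ge2\psi. \tag{7}$$

For $t\in[a,C]$ with $t\ne k$, let $B$ be the event that $X$ lies between $k$ and $t$. Then $E[C-X\mid B]\ge m$. Indeed, if $t<k$, then $C-X\ge C-k\ge m$ on $B$. If $t>k$, then $B$ is obtained from $\{k<X\le C\}$ by discarding the smallest values of $C-X$, which cannot lower the mean. As $|g(t)|=E[C-X\mid B]\,P(B)$, we obtain

$$|g(t)|\ \ge\ m\,|F(t)-\alpha|\ \ge\ m\zeta\,|t-k|,\qquad t\in[a,C]. \tag{8}$$

Given $r>0$, consider the deterministic interval

$$[t_-,t_+]=\{t\in[a,C]:|g(t)|\le Lr\}.$$

If $k_n<t_-$, then $t_->a$, so $g(t_-)=-Lr$, while $g_n(t_-)\ge0$ by (3). Likewise, if $k_n>t_+$, then $t_+<C$, so $g(t_+)=Lr$, while $g_n(t_+)<0$. Hoeffding's inequality gives

$$P\left(k_n\notin[t_-,t_+]\right)\le2e^{-2nr^2}. \tag{9}$$

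Take $r=\big(\frac1{2n}\log\frac{\pi^2n^2S}{3\delta}\big)^{1/2}$. By (7) and (8), every point of $[t_-,t_+]$ is within $Lr/(2\psi\zeta)=\varepsilon_n/2$ of $k$. The right side of (9) equals $6\delta/(\pi^2n^2S)$, and its sum over all $n$ and all $S$ arms is $\delta$. ∎

### B. Proof of Theorem 2

Use the same interval, now with $r=\big(\frac1{2n}\log\frac{\pi^2n^2S}{\delta}\big)^{1/2}$. By (9) and Hoeffding's inequality for $F_n(t_-)$ and $F_n(t_+)$, with probability at least $1-4e^{-2nr^2}$,

$$F(t_-)-r\le F_n(t_-)\le\alpha_n\le F_n(t_+)\le F(t_+)+r.$$

By (8), $|F(t_\pm)-\alpha|\le Lr/m$. Hence, on this event,

$$|\alpha_n-\alpha|\le r\left(1+\frac Lm\right). \tag{10}$$

Since $2\psi\le m\le L$, the right side is at most $Lr/\psi$. This is (6), and it is at most $\varepsilon_n'/4$ by the second term of the maximum in (5). The failure probabilities $4\delta/(\pi^2n^2S)$ sum to less than $\delta$. ∎

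### C. Proof of Proposition 3

Write $d=C-k\ge\psi'$.

*The level.* We have $g(C)\le L\,P(X>C)$ and $g(C)=E[(C-X)I(k<X\le C)]\ge\zeta d^2/2$. The identity in (7) therefore gives

$$1+\frac Lm=\frac{g(C)+L\,P(k<X\le C)}{g(C)}\le\frac{L}{g(C)}\le\frac{2L}{\zeta\psi'^2}.$$

So the bound (10) is at most the threshold given by the first term of the maximum in (5), with $\psi'$ in place of $\psi$.

*The root.* By the union bound of Appendix A, it suffices to show that, for every $\varepsilon>0$, each of the events $k_n<k-\varepsilon$ and $k_n>k+\varepsilon$ has probability at most $\exp\big(-2n(d\zeta\varepsilon/L)^2\big)$.

The first event is empty unless $k-\varepsilon>a$. In that case $g(k-\varepsilon)\le-d\zeta\varepsilon$, and the bound follows from (3) and Hoeffding's inequality.

The second event is empty unless $t=k+\varepsilon<C$. In that case we use Bernstein's inequality (Boucheron, Lugosi, and Massart 2013, Section 2.7): if $Y_1,\dots,Y_n$ are independent copies of a square-integrable variable $Y\ge-u$, where $u>0$ and $\mu=EY>0$, then

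$$P\left(\sum_{i=1}^nY_i\le0\right)\le\exp\left(-\frac{n\mu^2}{2(EY^2+u\mu/3)}\right).$$

Take $Y=(X-C)I(X>t)$ and $u=C-t=d-\varepsilon$. By (3), $k_n>t$ implies $\sum_iY_i<0$. Assumption A3 gives $\mu=g(t)\ge\zeta\varepsilon(u+\varepsilon/2)$ and $P(X>t)\le1-\zeta\varepsilon$. Hence

$$EY^2+u\mu=E[(X-C)(X-t)I(X>t)]\le h\,E[(X-t)I(X>t)]\le h\big(\mu+u(1-\zeta\varepsilon)\big).$$

Also $2\zeta d\le1$, because (1) and A3 imply

$$h\ge h\,P(X>k)=E[(b-X)I(X>k)]\ge\zeta(d+h)^2/2\ge2\zeta dh.$$

For $c\ge0$, the ratio $\mu^2/(\mu+c)$ increases with $\mu>0$. Substituting the lower bound on $\mu$ and using $(u+\varepsilon/2)^2=ud+\varepsilon^2/4$, we get

$$\frac{\mu^2}{2(EY^2+u\mu/3)}\ge\frac{\mu^2}{2h\big(\mu+u(1-\zeta\varepsilon)\big)}\ge\frac{\zeta^2\varepsilon^2}{2h}\cdot\frac{ud+\varepsilon^2/4}{u+\zeta\varepsilon^2/2}\ge\frac{\zeta^2\varepsilon^2d}{2h}\ge2\left(\frac{d\zeta\varepsilon}{L}\right)^2.$$

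The last two steps use $2\zeta d\le1$ and $4dh\le(d+h)^2\le L^2$, respectively. ∎
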